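# The Critical Exponent of the Regularized Method for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized CQ method approximates the minimum-norm solution of the split feasibility problem (SFP) by means of regularization parameters $\alpha_n$ and step sizes $\gamma_n$. We consider all nonnegative control sequences that are fixed in advance, with no upper bound on the steps, and that give strong convergence to the minimum-norm solution of every consistent SFP with $\|A\|\le1$. We prove that such sequences exist with $\alpha_n=O(n^{-q})$ if and only if $q\le p=\log_2(1+\sqrt2)$. One explicit choice has error $O(n^{-p\mu})$ whenever the Tikhonov solutions converge with order $\mu\in(0,1]$, and no sequences in this class guarantee a larger exponent.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
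$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$
We normalize the data so that $\|A\|\le1$. The problem is *consistent* if $\Gamma\ne\emptyset$, and $\hat x$ then denotes the element of $\Gamma$ of least norm.

Byrne's CQ algorithm [2] is the projected gradient method for $f(x)=\frac12\|(I-P_Q)Ax\|^2$. In general it converges only weakly, and its limit need not be $\hat x$. Xu [3] therefore worked with
$$f_\alpha(x)=f(x)+\frac\alpha2\|x\|^2,\qquad x^\alpha=\operatorname*{argmin}_{C}f_\alpha,\tag{1.2}$$
and proposed the regularized method
$$x_{n+1}=P_C\big((1-\alpha_n\gamma_n)x_n-\gamma_nA^*(I-P_Q)Ax_n\big).\tag{1.3}$$
His conditions for $x_n\to\hat x$ force $\gamma_n\to0$. Yao, Wu and Liou [4] allowed slowly varying steps in a compact subinterval of $(0,2)$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. This raises the question of how far the control conditions can be relaxed, and how fast (1.3) can then be.

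**Definition 1.1.** A pair of nonnegative sequences $(\alpha_n),(\gamma_n)$ is *admissible* if (1.3) converges strongly to $\hat x$ for every consistent SFP with $\|A\|\le1$ and every $x_0$.

The condition $\sum\alpha_n=\infty$ permits $\alpha_n=O(n^{-q})$ only for $q\le1$. We show that the true threshold is
$$p=\log_2\rho=1.2715\ldots,\qquad \rho=1+\sqrt2.\tag{1.4}$$
More precisely, we prove the following.

(i) An admissible pair with $\alpha_n=O(n^{-q})$ exists if and only if $q\le p$ (Theorem 3.4).

(ii) One admissible pair gives $\|x_n-\hat x\|=O(n^{-p\mu})$ whenever $\|x^\alpha-\hat x\|=O(\alpha^\mu)$ with $0<\mu\le1$. No admissible pair improves this exponent for any such $\mu$ (Theorems 3.1 and 3.5).

The number $p$ is the exponent of the silver step sizes of Altschuler and Parrilo [5], which Bok and Altschuler [6] extended to projected gradient descent. Our positive result uses a variant of these steps and a constrained version of the composition inequalities of [7, 8].

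For unregularized gradient descent on general smooth convex functions, lower bounds were developed by Ma and Chen [9] and by Jung, Cho and Yun [10]. Ye and Liu [11] proved that the exponent $p$ is optimal. See [12] for the strongly convex case and [13] for the sharp order. These results do not decide our question. The hard functions in [9–11] are affine and nonconstant on long segments, which is impossible for $f$ because $\sqrt f$ is convex. Moreover, the factor $1-\alpha_n\gamma_n$ in (1.3) damps instabilities.

We borrow the chain of successive overshoots from [9, 10] and the circular arc of gradients from [11]. The new ingredient is a way to run many chains in parallel while their total height stays bounded. A fixed point argument then turns such a family into a consistent SFP.

## 2. Preliminaries

We write $N_C$ for the normal cone of $C$ and $x_+$ for the coordinatewise positive part. If $z=P_C(x-v)$, then
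$$\|z-u\|^2\le\|x-u\|^2-\|x-z\|^2-2\langle v,z-u\rangle,\qquad u\in C.\tag{2.1}$$
A convex function $F$ with 1-Lipschitz gradient satisfies (see [14])
$$F(x)\ge F(z)+\langle\nabla F(z),x-z\rangle+\tfrac12\|\nabla F(x)-\nabla F(z)\|^2.\tag{2.2}$$

**Lemma 2.1** (see [3]). *The function $f$ is convex, and $\nabla f=A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz. If the SFP is consistent, then $x^\alpha\to\hat x$ strongly as $\alpha\to0+$.*

**Lemma 2.2** (see [15]). *Let $b_k\ge0$ and $b_{k+1}\le(1-\lambda_k)b_k+\lambda_ke_k$, where $\lambda_k\in(0,1)$, $\sum\lambda_k=\infty$ and $e_k\to0$. Then $b_k\to0$.*

Define lists of steps by
$$S_0=(1),\qquad S_{k+1}=(S_k,\rho^{k-1},S_k).\tag{2.3}$$
The list $S_k$ has length $2^{k+1}-1$. Since $\rho^2=2\rho+1$, its sum is $\rho^k$.

**Lemma 2.3.** *Let $F$ be convex with 1-Lipschitz gradient and bounded below on $C$. For $y\in C$ put $\sigma(y)=\operatorname{dist}(0,\nabla F(y)+N_C(y))$. Let $x'$ be obtained from $x$ by projected gradient steps of sizes $S_k$, and put $H=\rho^k$. Then, for every $u\in C$,*
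$$\|x'-u\|^2+2H\big(F(x')-F(u)\big)+H^2\sigma(x')^2\le\|x-u\|^2,\tag{2.4}$$
*and every iterate $\tilde x$ on the way satisfies*
$$\|\tilde x-u\|^2\le\|x-u\|^2+2H\big(F(u)-\inf_CF\big).\tag{2.5}$$

*Proof.* For $k=0$, put $v=x-x'$ and $d=\nabla F(x')-\nabla F(x)$. Convexity and (2.2) give
$$\langle\nabla F(x),x'-u\rangle\ge F(x')-F(u)+\langle d,v\rangle+\tfrac12\|d\|^2.$$
Since $v+d\in\nabla F(x')+N_C(x')$, (2.1) yields (2.4), and (2.5) follows.

Assume the lemma for $k$. Let the three parts of $S_{k+1}$ take $x$ to $y$, $y$ to $z$, and $z$ to $x'$. Put $m=H/\rho$ and $\Delta=F(y)-F(x')$. From (2.1) and $\langle\nabla F(y),z-y\rangle\ge-\sigma(y)\|z-y\|$ we get
$$\|z-u\|^2+2m\big(F(y)-F(u)\big)\le\|y-u\|^2+m^2\sigma(y)^2.\tag{2.6}$$
Take (2.6), and (2.4) for the passage from $z$ to $x'$, each at $u=y$ and at $u=x'$. These four inequalities add up to
$$(H-m)\Delta\ge H^2\sigma(x')^2-m^2\sigma(y)^2.\tag{2.7}$$
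For general $u$, the inequalities for the three parts add up to
$$\|x'-u\|^2+2\rho H\big(F(x')-F(u)\big)+Z\le\|x-u\|^2,$$
where
$$Z=2(H+m)\Delta+(H^2-m^2)\sigma(y)^2+H^2\sigma(x')^2.$$
Since $H+m=\rho(H-m)$, (2.7) gives $Z\ge\rho^2H^2\sigma(x')^2$. This proves (2.4).

Finally, $m\le H$ implies $\|z-u\|^2\le\|x-u\|^2+2(H+m)(F(u)-\inf_CF)$. Hence (2.5) also follows by induction. □

The next two lemmas serve the negative results. Fix $\varepsilon\in(0,1/200]$ and put
$$c=1+8\varepsilon,\qquad q=\log_2\big(1+\sqrt{1+c}\big).\tag{2.8}$$
Then $q\downarrow p$ as $\varepsilon\downarrow0$. For weights $\nu_l$ we write $\nu_{ij}=\nu_i+\dots+\nu_j$.

**Lemma 2.4.** *Let $\kappa>0$ and $\Psi(u,\nu)=\nu^q/c+\kappa\nu/(qu)$. Let $\nu_l,u_l>0$ and $w_l\ge0$ satisfy*
$$w_j\le u_i\nu_{ij}^q+\kappa\nu_{ij},\qquad0\le i\le j\le k,\tag{2.9}$$
*with equality for $(i,j)=(0,k)$. Then*
$$\sum_{l=0}^k\Psi(u_l,\nu_l)+\sum_{l=0}^{k-1}\frac{w_l}{u_{l+1}}\le\Psi(u_0,\nu_{0k}).\tag{2.10}$$

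*Proof.* We first show that, for $a,b>0$ with $a+b=1$,
$$a^q+b^q+c(ab)^q\le1,\qquad a+b^{1+q}+qab^q\le1.\tag{2.11}$$
The second inequality follows from $b^q+qab^{q-1}\le(a+b)^q=1$.

The first (compare [10]) says that $(1+ca^q)(1+cb^q)\le1+c$. Equality holds at $a=0$ and at $a=1/2$. In between, the derivative of the left side with respect to $a$ has the sign of
$$c-\frac{a^{1-q}-b^{1-q}}{b-a}.$$
The quotient is the mean of the convex function $(q-1)x^{-q}$ over $[a,1-a]$, so it decreases as $a$ increases. The maximum on $[0,1/2]$ is therefore attained at an endpoint.

We now use induction on $k$, the case $k=0$ being trivial. For $k=1$, put $\nu=\nu_{01}$, $a=\nu_0/\nu$ and $b=\nu_1/\nu$. Then (2.9) gives $1/u_1\le b^q/u_0$, and the left side of (2.10) is at most
$$\frac{\nu^q}{c}\big(a^q+b^q+c(ab)^q\big)+\frac{\kappa\nu}{qu_0}\big(a+b^{1+q}+qab^q\big)\le\Psi(u_0,\nu).$$

Let $k\ge2$, and vary only $(u_1,w_1)$. The constraints on these variables are
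$$w_1\le\overline w,\qquad u_1\ge\underline u,\qquad w_1\le u_1\nu_1^q+\kappa\nu_1.$$
Here $\overline w$ comes from the pair $(0,1)$ and $\underline u$ from the pairs $(1,j)$ with $j\ge2$. The equality at $(0,k)$ shows that $\underline u>0$.

The left side of (2.10) is convex in $(u_1,w_1)$ and increasing in $w_1$. Raise $w_1$ as far as possible. If it is still below $\overline w$, move along the feasible segment of the line $w_1=u_1\nu_1^q+\kappa\nu_1$ to the better endpoint. Thus we may assume equality in (2.9) for some $i<j$ with $(i,j)\ne(0,k)$.

Apply the induction hypothesis to the indices $i,\dots,j$. Then merge them into one index with data $(\nu_{ij},u_i,w_j)$ and apply it again. This gives (2.10). □

The following lemma constructs a *link*, which passes a displacement from one coordinate to the next. It adapts the arc construction of [11] to allow damping factors $a_n$ and variable smoothing parameters $r_n$.

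**Lemma 2.5.** *There are constants $M,B\ge4$, depending only on $\varepsilon$, with the following property. For $i\le n\le j$, let $r_n\in[0,1]$, $\tau_n\ge0$ and $a_n\le1$. Assume that $a_i,\dots,a_{j-1}$ are positive with product at least $1-\varepsilon$. Let*
$$L\ge B+\tau_i+\dots+\tau_{j-1},\qquad Y^*\in[0,M].$$
*Then there are numbers $v_i,\dots,v_j\in[0,1/(\varepsilon L)]$, $G\ge0$ and $Y^{**}\in[0,M]$, depending continuously on $(r,\tau,L,Y^*)$, such that the following hold.*

(a) *If $\tau_j\ge B$ and $a_j\ge-\tau_j/B$, then $G\ge\tau_j/(cL)$.*

(b) *If $Y^{**}=Y^*$, there are $\ell\ge\varepsilon$, a convex function $\varphi:\mathbb R^2\to[0,\infty)$ vanishing on $[0,\ell]\times[0,\infty)$, and vectors $d_n$ such that the points*
$$z_i=(1,0),\qquad z_{n+1}=(a_nz_n-\tau_nd_n)_+,\qquad y_n=z_n-r_nd_n\tag{2.12}$$
*satisfy $y_n\ge0$, $d_n\in\partial\varphi(y_n)$ and $\varphi(y_n)=v_n$ for $i\le n\le j$.*

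(c) *Under the hypotheses of both* (a) *and* (b), *$z_{j+1}\in[0,\ell]\times\{G\}$. For $n\le j$, the second coordinates of $z_n$ and $y_n$ are at most $\varepsilon G$.*

*Proof.* For $s\in[0,1]$ put
$$g(s)=\sqrt{\varepsilon^2+(1+\varepsilon)^2-(s+\varepsilon)^2},\qquad\Phi(\xi,\eta)=\max_{0\le s\le1}\big(g(s)\xi+s\eta\big)_+.$$
The function $g$ decreases from $1+\varepsilon$ to $\varepsilon$.

Set $X^*=3\varepsilon L$ and $(\xi_j,\eta_j,s_j)=(4,5/\varepsilon,1)$. We proceed backward. Given $\xi_{n+1}$ and $\eta_{n+1}$, put
$$\xi'=\xi_{n+1}+(1-a_n)X^*,\qquad\eta'=\eta_{n+1}-(1-a_n)Y^*.$$
Let $s_n\in[0,1]$ be the point at which the strictly increasing function
$$\chi(s)=\frac{(s+\varepsilon)\xi'}{g(s)}+\varepsilon(\tau_n-a_nr_n)$$
is closest to $\eta'$. Write $g_n=g(s_n)$, and define $\xi_n,\eta_n$ by
$$a_n\xi_n=\xi'+\tau_ng_n,\qquad a_n\eta_n=\eta'+\tau_ns_n.\tag{2.13}$$
All these quantities depend continuously on the data, and $\xi_n\ge\xi_{n+1}\ge4$.

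Put $\lambda_n=\xi_n/g_n-r_n\ge\xi_n/(2g_n)$. Then
$$(\xi_n-r_ng_n,\ \eta_n-r_ns_n)=\lambda_n(g_n,s_n+\varepsilon)+(0,e_n),\tag{2.14}$$
where $e_j>0$ and $e_n=(\eta'-\chi(s_n))/a_n$ for $n<j$. Thus $e_n>0$ only if $s_n=1$, and $e_n<0$ only if $s_n=0$. The points $(g(s),s+\varepsilon)$ lie on a circle centered at the origin. By the Cauchy–Schwarz inequality, the maximum defining $\Phi$ at the point (2.14) is attained at $s_n$, where the expression in parentheses is nonnegative. Hence $(g_n,s_n)$ is a subgradient of $\Phi$ at that point.

Next we bound $\eta_n$ from above. Put $\vartheta=(1+\varepsilon/2)^{-1}$. If $s_n>0$, (2.14) gives $\eta_n\ge(s_n+\varepsilon/2)\xi_n/g_n$, so
$$s_n/g_n\le\vartheta\eta_n/\xi_n,\qquad\eta_n\ge\varepsilon\xi_n/3.\tag{2.15}$$
For such $n<j$, (2.13) and the weighted arithmetic–geometric mean inequality yield
$$\eta_{n+1}\ge\eta'\ge a_n\eta_n\Big(1-\vartheta+\vartheta\frac{\xi'}{a_n\xi_n}\Big)\ge a_n\eta_n\Big(\frac{\xi_{n+1}}{\xi_n}\Big)^{\vartheta}.$$
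If $s_n=0$, then $a_n\eta_n\le\eta_{n+1}$. In both cases,
$$a_n(\eta_n)_+\xi_n^{-\vartheta}\le(\eta_{n+1})_+\xi_{n+1}^{-\vartheta}.$$
Consequently $\eta_n\le(10/\varepsilon)\xi_n^\vartheta$. Together with (2.15), this bounds $\xi_n$ and $\eta_n$ in terms of $\varepsilon$ whenever $s_n>0$. A run of indices with $s_n=0$ enlarges the bound on $\eta_n$ by at most the factor $(1-\varepsilon)^{-1}$. Hence $\eta_n\le M$ for all $n$, with $M=M(\varepsilon)\ge5/\varepsilon$. We take $B=10M/\varepsilon^2$.

Put $X_n=X^*+\xi_n$ and $Y_n=Y^*-\eta_n$. By (2.13),
$$X_{n+1}=a_nX_n-\tau_ng_n,\qquad Y_{n+1}=a_nY_n+\tau_ns_n,\qquad n<j.\tag{2.16}$$
Therefore
$$3\varepsilon L\le X_i\le\frac{1+4\varepsilon}{1-\varepsilon}L\le(1+6\varepsilon)L.$$
Define $Y^{**}=(\eta_i)_+$ and $G=(a_jY_j+\tau_j)_+/X_i$. Let $v_n$ be the value of $X_i^{-2}\Phi$ at the point (2.14). Then
$$v_n\le(2X_i+M)/X_i^2\le3/X_i\le1/(\varepsilon L).$$
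Under the hypothesis of (a), $|a_jY_j|\le M\tau_j/B\le\varepsilon\tau_j$. Since $(1+6\varepsilon)/(1-\varepsilon)\le c$, (a) follows.

Suppose that $Y^{**}=Y^*$. If $Y^*=0$, then (2.13) gives $\eta_i>0$, a contradiction. So $Y^*=\eta_i$ and $Y_i=0$. By (2.16), $0\le Y_n\le Y_j/(1-\varepsilon)\le2M$. Now (b) holds with
$$\varphi(z^1,z^2)=X_i^{-2}\Phi(X_iz^1-X^*,\,Y^*-X_iz^2),\qquad d_n=\frac{(g_n,-s_n)}{X_i},\qquad\ell=\frac{X^*-M/\varepsilon}{X_i},$$
and $z_n=(X_n,Y_n)/X_i$ for $n\le j$.

Finally, (c) follows from
$$a_jX_j-\varepsilon\tau_j\le X^*+4-\varepsilon B\le X^*-M/\varepsilon,\qquad2M+1\le\varepsilon(1-\varepsilon)B.\qquad\square$$

## 3. Main Results

We begin with the control sequences that attain the exponent $p$. Divide the indices into consecutive blocks $k=0,1,\dots$ of lengths $2^{k+1}-1$. On block $k$, let $(2\gamma_n)$ run through $S_k$ and let $\alpha_n=\delta_k\in(0,1]$.

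**Theorem 3.1.** *If $\theta_k=\rho^k\delta_k$ is bounded and $\sum\theta_k=\infty$, this pair is admissible. For $\delta_k=\min\{1,16\rho^{-k}\}$ we have $\alpha_n=O(n^{-p})$. With this choice,*
$$\|x_n-\hat x\|=O(n^{-p\mu})\tag{3.1}$$
*for every consistent SFP with $\|A\|\le1$ and $\|x^\alpha-\hat x\|=O(\alpha^\mu)$, where $0<\mu\le1$.*

*Proof.* Let $x$ and $x'$ be the iterates before and after block $k$, and write $\delta=\delta_k$. Lemma 2.3 with $F=f_\delta/2$ gives
$$\|x'-u\|^2+\rho^k\big(f_\delta(x')-f_\delta(u)\big)\le\|x-u\|^2,\qquad u\in C.\tag{3.2}$$
Put $b_k=\|x-\hat x\|$ and $\Omega_k=\|\hat x\|^2-\|x^\delta\|^2$. By Lemma 2.1, $\Omega_k\to0$. Strong convexity of $f_\delta$ gives
$$\tfrac\delta2\|\hat x-x^\delta\|^2\le f_\delta(\hat x)-f_\delta(x^\delta)\le\tfrac\delta2\Omega_k,$$
and hence
$$f_\delta(x')-f_\delta(\hat x)\ge\tfrac\delta2\big(\|x'-x^\delta\|^2-\Omega_k\big)\ge\tfrac\delta4b_{k+1}^2-\delta\Omega_k.$$
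Taking $u=\hat x$ in (3.2), we obtain
$$(1+\theta_k/4)\,b_{k+1}^2\le b_k^2+\theta_k\Omega_k.$$
By Lemma 2.2, $b_k\to0$. Inside block $k$, (2.5) gives $\|x_n-\hat x\|^2\le b_k^2+\theta_k\Omega_k/2$. Thus $x_n\to\hat x$.

For the particular choice of $\delta_k$, we have $\theta_k=16$ for large $k$. Then (3.2) with $u=x^\delta$ gives $\|x'-x^\delta\|\le\frac13\|x-x^\delta\|$. Therefore
$$b_{k+1}\le\tfrac13b_k+O(\rho^{-k\mu}).$$
Since $\rho^\mu<3$, we get $b_k=O(\rho^{-k\mu})$. Inside the block, (2.5) with $u=x^\delta$ gives $\|x_n-\hat x\|\le b_k+2\|x^\delta-\hat x\|$. There $n<2^{k+2}$, so $\rho^{-k}=O(n^{-p})$. This completes the proof. □

We turn to the converse. Let $\alpha_n,\gamma_n\ge0$ be arbitrary, and put $a_n=1-\alpha_n\gamma_n$ and $h_n=\gamma_n/2$. It is convenient to allow $\|A\|^2\le2$ and to study
$$x_{n+1}=\big(a_nx_n-h_nA^*(I-P_Q)Ax_n\big)_+.\tag{3.3}$$
This is (1.3) for $A/\sqrt2$ and $Q/\sqrt2$, with $C$ the nonnegative orthant. We call $A^*(I-P_Q)Ax$ the *force*. Multiplying $Q$ and the starting point by the same positive number multiplies the whole trajectory by that number.

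A *system* consists of a matrix $A$, a closed convex set $Q$ and a unit vector $e\ge0$ such that
$$\|Ax\|^2+\langle e,x\rangle^2\le2\|x\|^2\ \text{ for all }x,\qquad A(se)\in Q\ \text{ for }0\le s\le\varepsilon.\tag{3.4}$$
Fix a horizon $N$. For $t\le N$, let $U(t)$ be the supremum of $\|x_N\|$ over all systems, when (3.3) is started at time $t$ from $x_t=e$. This supremum is finite, and $U(N)=1$.

Systems can be joined as follows. Let $(A_0,Q_0)$ be given with $\|A_0\|\le1$. To *attach* a system $(A',Q',e')$ with amplitude $D>0$ to one coordinate, we replace that coordinate by the variable $x'$ of the system. We feed $\langle e',x'\rangle$ to $A_0$ in its place, and add the requirement $A'x'\in DQ'$.

As long as $x'=se'$ with $0\le s\le\varepsilon D$, the number $s$ evolves exactly as the replaced coordinate did. Suppose that $s$ then jumps to $D$ and that $(A_0,Q_0)$ exerts no further force on this coordinate. From that time on, $x'$ follows the trajectory of the attached system, multiplied by $D$. After systems are attached to any set of coordinates, the resulting operator satisfies
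$$\|Ax\|^2+\|x^\circ\|^2\le2\|x\|^2,\tag{3.5}$$
where $x^\circ$ consists of the coordinates that were not replaced.

**Lemma 3.2.** *Let $q$ be given by (2.8). There are $c_0,B_1>0$, depending only on $\varepsilon$, with the following property. If $t\le T<N$ and*
$$\sum_{t\le n<T}\alpha_n\gamma_n\le\varepsilon,\qquad h_T\ge B_1,\qquad a_T\ge-h_T/B_1,\tag{3.6}$$
*then*
$$U(t)\ge\frac{c_0h_T}{(T-t+1)^q}\,U(T+1).\tag{3.7}$$

*Proof.* We fix $T$ and use downward induction on $t$. Put
$$m=T-t+1,\qquad\Lambda=m^q,\qquad\nu=(2B+3)m,\qquad w_T=3\nu^q,\qquad c_1=\varepsilon/400.$$

*Step 1: chains.* Take parameters $r_t,\dots,r_T\in[0,1]$ and $Y^*_{ij}\in[0,M]$ for $t\le i\le j\le T$. Put $\tau_n=h_nr_n$ and
$$L_{ij}=B+\sum_{i\le n<j}\tau_n+\Lambda\mathbf 1_{\{j=T\}}.$$
Lemma 2.5 supplies a link on each interval $[i,j]$, with gain $G_{ij}$.

A *chain* is a sequence $t=i_0<\dots<i_k\le T+1$ with $k\ge1$. Its $l$th link is the one on $[i_{l-1},i_l-1]$. The chain is *full* if $i_k=T+1$ and *short* otherwise. It is *usable* if $\tau_j\ge B$ whenever one of its links ends at a time $j<T$.

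Let $D_0=1$, and let $D_l$ be the product of the first $l$ gains. If the $l$th link is on $[i,j]$, put $E_n=D_{l-1}^2/L_{ij}$ for $i\le n\le j$. Put $E_n=0$ for $n\ge i_k$. Finally, define
$$R=D_k^2\quad\text{for a short chain},\qquad R=\Big(\frac{w_TD_{k-1}}{cL_{i_{k-1}T}}\Big)^2\quad\text{for a full chain}.$$
Both $R$ and $E_n$ depend continuously on the parameters.

*Step 2: a family of bounded height.* We claim that, for all values of the parameters, there are weights $\lambda\ge0$ on the usable chains with
$$\sum\lambda\le\frac{c_1\Lambda}{4},\qquad\sum\lambda R\ge c_1\Lambda,\qquad\sum\lambda E_n\le200c_1\quad(t\le n\le T).\tag{3.8}$$

Let $\pi$ be a probability vector on $\{t,\dots,T\}$. Put
$$\nu_n=2B+m\pi_n+2m\mathbf 1_{\{n=T\}},\qquad\kappa=\nu^{q-1},$$
so that $\nu_{tT}=\nu$. Define $u_T,\dots,u_t\ge1$ in this order, by letting $u_i^2$ be the largest of the numbers
$$1,\qquad\frac{w_T^2}{c^2L_{iT}^2}-\frac{\kappa\nu_{iT}}{200L_{iT}},\qquad G_{ij}^2u_{j+1}^2-\frac{\kappa\nu_{ij}}{200L_{ij}}\quad(i\le j<T,\ \tau_j\ge B).\tag{3.9}$$
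For $j<T$, put $w_j=\tau_ju_{j+1}$ if $\tau_j\ge B$, and $w_j=0$ otherwise. Lemma 2.5(a) gives
$$w_j\le cu_iL_{ij}+c\sqrt{\kappa L_{ij}\nu_{ij}/200},\qquad t\le i\le j\le T.\tag{3.10}$$

We show that $w_j\le u_i\nu_{ij}^q+\kappa\nu_{ij}$ for all these pairs. Otherwise, take a violating pair with $j-i$ minimal, and define $\bar u>u_i$ by $w_j=\bar u\nu_{ij}^q+\kappa\nu_{ij}$. Lemma 2.4 applies on $[i,j]$ with $\bar u$ in place of $u_i$. Also,
$$\tau_l\le B+\frac{w_l}{u_{l+1}}\quad(l<T),\qquad\frac{\nu_l^q}{c}\ge B+\Lambda\mathbf 1_{\{l=T\}}.$$
So (2.10) yields
$$L_{ij}\le\frac{\nu_{ij}^q}{c}+\frac{\kappa\nu_{ij}}{q\bar u}\le2\kappa\nu_{ij}.$$
Substituting in (3.10), we get
$$w_j\le\bar u\nu_{ij}^q+\Big(\frac cq+\frac c{10}\Big)\kappa\nu_{ij}<w_j,$$
since $c\le1.04$ and $q>1.27$. This is a contradiction.

The pair $(t,T)$ now gives $u_t\ge2$. Following the maximizing choices in (3.9), we obtain a usable chain with
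$$4\le u_t^2=R-\frac{\kappa}{200}\sum_n\nu_nE_n\le R-\frac{\Lambda}{200}\sum_n\pi_nE_n.$$
Since $\pi$ was arbitrary, the minimax theorem for matrix games gives a probability vector $\lambda^0$ on the usable chains such that
$$\sum\lambda^0\Big(R-\frac{\Lambda}{200}E_n\Big)\ge4\qquad\text{for every }n.$$
The weights $\lambda=c_1\Lambda\lambda^0/\sum\lambda^0R$ satisfy (3.8).

*Step 3: choice of the parameters.* Give every full chain a *twin* of the same weight. In the twin, the last link, on $[i,T]$ say, is replaced by the function of one variable
$$\varphi(z)=\frac{(z-\varepsilon)_+}{4L_{iT}}.$$
Run (2.12) for this function from $z_i=1$ with $d_n=1/(4L_{iT})$. Then $\frac12+\varepsilon\le y_n\le1$ for $i\le n\le T$. Hence $d_n=\varphi'(y_n)$, and $v_n=\varphi(y_n)$ satisfies
$$\frac1{8L_{iT}}\le v_n\le\frac1{4L_{iT}}.\tag{3.11}$$

The *height* of a chain or twin at time $n$ is $D_{l-1}^2v_n$, where link $l$ covers $n$. It is zero after the chain has ended, and it never exceeds $E_n/\varepsilon$. Let $V_n$ be the $\lambda$-weighted sum of the heights of all chains and twins. Then (3.8) implies $V_n\le1$.

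Consider the compact convex set of triples $(r,Y^*,\lambda)$, where now $\lambda\ge0$ is indexed by all chains and $\sum\lambda\le c_1\Lambda/4$. Map such a triple to the set of all triples
$$\big((\min\{1,V_n\})_n,\ Y^{**},\ \lambda'\big)$$
in which $\lambda'$ is supported on the usable chains and satisfies (3.8). These sets are convex, and they are nonempty by Step 2. The graph is closed, because all the functions involved are continuous and usability is a closed condition.

By Kakutani's fixed point theorem, there are parameters and weights on the usable chains for which (3.8) holds and
$$r_n=V_n\ \text{ for all }n,\qquad Y^{**}_{ij}=Y^*_{ij}\ \text{ for all }i\le j.\tag{3.12}$$

*Step 4: the SFP.* Give each chain and twin of positive weight $\lambda$ its own coordinates $z^0,z^1,\dots$. Put $b_l=\sqrt\lambda D_l$, and consider the function
$$\sum_l b_{l-1}^2\,\varphi_l\Big(\frac{z^{l-1}}{b_{l-1}},\frac{z^l}{b_{l-1}}\Big),$$
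where $\varphi_l$ belongs to the $l$th link. In a twin, the last term has only its first argument. Let $\psi\ge0$ be the sum of all these functions, and put
$$A_0x=(x,0),\qquad Q_0=\{(y,s):s\ge\psi(y)\}.$$
If $y=x-rd$, $d\in\partial\psi(y)$ and $r=\psi(y)$, then $r(d,-1)$ is normal to $Q_0$ at $(y,r)$. Consequently,
$$P_{Q_0}A_0x=(y,r),\qquad A_0^*(I-P_{Q_0})A_0x=rd.\tag{3.13}$$

Start each chain and twin at $(b_0,0,\dots,0)$ at time $t$, and let its links perform the scaled motions (2.12) one after another. While link $l$ runs, Lemma 2.5(b) and (c) show that all the other links of that chain vanish at the current point $y_n$. Indeed, each earlier link has its first argument in $[0,\ell]$, where it stays because $a_n\le1$. Each later link has its first argument in $[0,\varepsilon]$. All arguments are nonnegative.

The other links therefore admit the subgradient $0$, and $\psi(y_n)=V_n=r_n$. By (3.13) and $\tau_n=h_nr_n$, this motion is exactly the iteration (3.3) for $(A_0,Q_0)$.

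Suppose that the last link of a chain satisfies the hypothesis of Lemma 2.5(a). Its last coordinate stays at most $\varepsilon b_k$ until time $i_k$, when it jumps to $b_k$. Afterwards the function of this chain vanishes, whatever nonnegative value that coordinate takes. The projection onto $Q_0$ minimizes $\|x-y\|^2+\psi(y)^2$, so no further force acts on this chain.

We may therefore attach any system to its last coordinate, with amplitude $b_k$. After such attachments and normalization of the starting vector, we again have a system. This follows from (3.5) and the fact that each first link vanishes for inputs in $[0,\varepsilon]$. Before normalization, the starting vector has squared norm at most
$$2\sum\lambda\le c_1\Lambda/2.\tag{3.14}$$

*Step 5: the gain.* By (3.8), either the short chains or the full chains contribute at least $c_1\Lambda/2$ to $\sum\lambda R$.

In the first case, attach to each short chain a system that nearly attains $U(i_k)$. By (3.14),
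$$U(t)\ge\min_{t<i\le T}U(i),$$
and (3.7) follows from the induction hypothesis. This case cannot occur when $t=T$.

In the second case, put $c_2=c_1/\big(18(2B+3)^{2q}\big)$. Then
$$\sum_{\text{full}}\frac{\lambda D_{k-1}^2}{L_{i_{k-1}T}^2}\ge\frac{c_2}{\Lambda}.$$
Since $L_{iT}\ge\Lambda$, the twins give $r_T\ge c_2/8$ by (3.11). Take $B_1=8B/c_2$. Then (3.6) implies $\tau_T\ge B$ and $a_T\ge-\tau_T/B$.

By Lemma 2.5(a), the final amplitudes of the full chains satisfy $\sum b_k^2\ge\tau_T^2c_2/(c^2\Lambda)$. Attach to each full chain a system that nearly attains $U(T+1)$. By (3.14),
$$U(t)\ge\frac{\tau_T\sqrt{c_2}}{\Lambda}\,U(T+1).$$
This proves (3.7) with $c_0=c_2^{3/2}/8$. □

The following condition expresses that the regularization is weak on the scale $n^{-q}$.

$(W_q)$ There is a summable sequence $\omega_k\ge0$ such that, for all large $k$ and every interval of integers $I\subset[2^k,2^{k+1})$,
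$$\sum_{n\in I}\alpha_n\gamma_n\le\omega_k\Big(1+2^{-kq}\sum_{n\in I}\gamma_n\Big).\tag{3.15}$$

**Theorem 3.3.** *Let $\alpha_n,\gamma_n\ge0$ satisfy $(W_q)$ for some $q>p$. Then the pair is not admissible. If in addition*
$$\sup_{n\ge1}\ n^{-q}\sum_{i<n}\gamma_i=\infty,\tag{3.16}$$
*then there are an SFP in $\ell^2$ with $\|A\|\le1$, $C$ the nonnegative cone and $\hat x=0$, and a point $x_0\in C$, for which the sequence (1.3) is unbounded.*

*Proof.* Assume (3.16) first. Both hypotheses persist when $q$ decreases, so we may take $q$ of the form (2.8).

*Step 1: repeated doubling.* Put $\zeta=\sum_{J\ge1}J^{-q}$ and $K=\zeta\max\{B_1,2/c_0\}$. Given $t\ge1$, let $T\ge t$ be the first index with
$$h_t+\dots+h_T\ge Km^q,\qquad m=T-t+1.\tag{3.17}$$
It exists by (3.16). By minimality, the sum of $\gamma_n$ over $[t,T)\cap[2^k,2^{k+1})$ is at most $2K2^{(k+1)q}$. Hence (3.15) gives $\sum_{t\le n<T}\alpha_n\gamma_n\le\varepsilon$ for all large $t$. Applied to single indices, (3.15) also gives $a_n\ge-h_n/B_1$ for all large $n$.

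By (3.17), there is $J\le m$ such that $J$ of the steps $h_t,\dots,h_T$ are at least $(K/\zeta)(m/J)^q$. These steps end $J$ consecutive intervals, the first of which starts at $t$. Their lengths $m_1,\dots,m_J$ have sum at most $m$, so $\prod m_l\le(m/J)^J$. Let $t'$ be the index following the last interval. For $N\ge t'$, Lemma 3.2 gives
$$U(t)\ge(c_0K/\zeta)^J\,U(t')\ge2U(t').$$
Choose a large $t_0$ with $h_{t_0-1}>0$, and iterate $t\mapsto t'$ to obtain $t_0<t_1<\cdots$. For the horizon $N=t_k$, we get $U(t_0)\ge2^k$.

*Step 2: the first $t_0$ iterations.* We use a one-sided version of the classical tridiagonal example [14]. Let $d$ be the number of indices $n<t_0$ with $h_n>0$. The other steps leave points of the orthant unchanged. For $z,y\in\mathbb R^{d+1}$ and $0<\kappa\le d^{-1/2}$, let $A_0(z,y)$ have the components
$$\tfrac13(z^{i-1}-z^i-\kappa y^d),\qquad\tfrac13(y^{i-1}-y^i),\qquad1\le i\le d.\tag{3.18}$$
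Then $\|A_0\|\le1$. Let $Q_0$ be the nonpositive orthant, and start (3.3) from $z=(1,0,\dots,0)$ and $y=(b,0,\dots,0)$, where $b>0$.

If $\kappa$ were zero, $z^i$ and $y^i$ would first become positive at the $i$th nonzero step. By continuity, for small $\kappa>0$ the coordinate $z^d$ takes a value $D>0$ at time $t_0$, and it is still zero before that time.

The last component in (3.18) exerts no force before the last nonzero step. Thus $z$ does not depend on $b$ up to time $t_0$, whereas $y^d$ at time $t_0$ tends to infinity with $b$. Choose $b$ so that
$$\kappa y^d\ge\max_{i<d}z^i\qquad\text{and}\qquad y^d>0$$
at time $t_0$. While the first inequality holds, the first family in (3.18) exerts no force, whatever the value of $z^d\ge0$. The inequality then persists, because
$$z^i_{n+1}=(a_n)_+z^i_n\quad(i<d),\qquad y^d_{n+1}\ge(a_n)_+y^d_n.\tag{3.19}$$

Attach to $z^d$, with amplitude $D$, the systems from Step 1. The numbers $b$ and $D$ do not depend on these systems. After rescaling, we obtain for each $k\ge1$ a finite-dimensional problem with $0\in Q$, $\|A\|^2\le2$ and $\|x_0\|=1$, some iterate of which has norm at least $4^k$.

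Multiply $Q$ and $x_0$ in the $k$th problem by $2^{-k}$, and form the Hilbert direct sum. The iteration acts separately on the summands, so it is unbounded. The origin solves this problem.

*Step 3: the remaining case.* If (3.16) fails, then (3.15) gives $\sum\alpha_n\gamma_n<\infty$. If all $a_n$ are positive, take $A=0$, $Q=\{0\}$, $C=[0,\infty)$ and $x_0=1$. Then $x_n\to\prod a_n>0$, although $\hat x=0$.

Otherwise, let $t_0-1$ be the last index with $a_n\le0$, and use the problem (3.18). By (3.19), $y_n^d$ stays bounded away from zero, although again $\hat x=0$. This completes the proof. □

**Theorem 3.4.** *Let $q>0$. An admissible pair with $\alpha_n=O(n^{-q})$ exists if and only if $q\le\log_2(1+\sqrt2)$.*

*Proof.* Theorem 3.1 covers $q\le p$. If $q>p$, choose $q'\in(p,q)$. For any nonnegative steps, $(W_{q'})$ holds with $\omega_k=O(2^{-k(q-q')})$, and Theorem 3.3 applies. □

Our last result concerns the error itself and makes no assumption on the decay of $\alpha_n$.

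**Theorem 3.5.** *For each $\mu\in(0,1]$ there is a consistent SFP with $\|A\|\le1$, $C=\ell^2$, $Q$ a singleton and $\|x^\alpha-\hat x\|=O(\alpha^\mu)$ that has the following property. For every admissible pair, every $x_0$ and every $q>p$,*
$$\limsup_{n\to\infty}\ n^{q\mu}\|x_n-\hat x\|=\infty.\tag{3.20}$$

*Proof.* Let $A=\operatorname{diag}(2^{-i/2})_{i\ge1}$, $\hat x=(2^{-i\mu}/i)_{i\ge1}$ and $Q=\{A\hat x\}$. The inequality $\alpha\lambda^\mu/(\alpha+\lambda)\le\alpha^\mu$ shows that $\|x^\alpha-\hat x\|=O(\alpha^\mu)$.

Suppose that $\|x_n-\hat x\|=O(n^{-q\mu})$, and choose $q'\in(p,q)$. Given $k\ge1$, let $i=\lceil kq'\rceil$, and consider the relative error $e_n=1-x_n^i/\hat x^i$ in coordinate $i$. For $n\ge2^k$,
$$|e_n|\le\bar e_k,\qquad\bar e_k=O\big(k\,2^{-k(q-q')\mu}\big).$$
In this coordinate, (1.3) reads
$$\alpha_n\gamma_n(1-e_n)=2^{-i}\gamma_ne_n+e_{n+1}-e_n.$$
Sum this identity over an interval $I\subset[2^k,2^{k+1})$. Once $\bar e_k\le1/2$, we obtain
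$$\sum_{n\in I}\alpha_n\gamma_n\le4\bar e_k\Big(1+2^{-kq'}\sum_{n\in I}\gamma_n\Big).$$
Thus $(W_{q'})$ holds, which contradicts admissibility by Theorem 3.3. □

**Remark 3.6.** Taking $\alpha_n=0$ in Theorem 3.3 gives a statement about the CQ algorithm itself. If prescribed nonnegative steps keep its iterates bounded on every consistent SFP with $\|A\|\le1$, then $\sum_{i<n}\gamma_i=O(n^q)$ for every $q>p$.

**Remark 3.7.** Theorems 3.4 and 3.5 determine exponents. They do not exclude improvements by factors $n^{o(1)}$. They also do not cover control sequences that depend on the iterates. For unregularized gradient descent, such rules can exceed the exponent $p$ [16].
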